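\documentclass[draftclsnofoot,12pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\newcommand{\w}{\bm{w}}
\newcommand{\W}{\bm{W}}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\De}{\bm{\Delta}}

\begin{document}
\title{Knowledge-aided Federated Learning under Arbitrary Device Scheduling: Linear Convergence and a Sharp Stability Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In knowledge-aided federated learning (KFL), devices with different architectures cooperate by exchanging class-wise mean features. The convergence bound of Chen, Yi, Liu, and Nallanathan for KFL has an error floor, and it credits idle devices with progress. We first show that this bound fails as stated. Under a Polyak--{\L}ojasiewicz (PL) condition, we replace it by a bound that holds for every schedule and whose floor is optimal within a factor of 16. We then prove our main result, a last-iterate bound for non-convex models whose floor vanishes when devices can fit both their labels and the shared knowledge. Suppose local training contracts the knowledge-aided loss by a factor $q$. Then the unmodified algorithm, with a fixed knowledge weight, converges at rate $q(1+\Lambda)$ per pass over the devices whenever this number is below one. Here $\Lambda$ is an explicit ratio of idle to scheduled data volume. When $n$ balanced groups of devices are scheduled in arbitrary order, the exact stability threshold is $q=1/(1+(n-1)^2)$. Label skew can make KFL diverge even for affine models, and the number of local iterations that guarantees convergence is of order $\log\Lambda$ times the condition number. Finally, we show that server damping removes this requirement, and that a descending scheduled volume removes it for quadratic models.
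\end{abstract}

\begin{IEEEkeywords}
Convergence analysis, device scheduling, personalized federated learning, stability
\end{IEEEkeywords}

\section{Introduction}
Wireless devices that train models together usually differ in computing power and share a narrow uplink. Knowledge-aided federated learning (KFL), proposed by Chen, Yi, Liu, and Nallanathan \cite{kfl}, is designed for this situation. Each device keeps its own neural network and uploads only the mean feature vector of each class, called its knowledge. Theorem 1 of \cite{kfl} bounds the loss after $T$ rounds in terms of the device schedule, and the scheduling algorithm of that paper is built on it. The theorem leaves two issues.
1) \emph{Error Floor:} The bound does not tend to zero, even when every device can fit its data and the shared knowledge exactly.
2) \emph{Role of the Schedule:} The bound sees the schedule only through the total data volume in each round. It ignores which devices are idle, how long they stay idle, and which classes they hold.
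This paper addresses both issues for the algorithm of \cite{kfl}.

\subsection{Related Works}
The exchange of class-wise averages appears in federated distillation \cite{jeong} and in FedProto \cite{fedproto}. The latter interprets training as alternating minimization over models and prototypes. Its guarantee of squared gradient norm $\epsilon$ requires bounded gradients and a regularization weight of order $\epsilon$. FedNH \cite{fednh} updates the prototypes by a moving average. The analysis of FedAPA \cite{fedapa} assumes full participation and retains a coupling term proportional to the gradient bound. The recent guarantee for FedHPro \cite{fedhpro} is informative only for accuracies above a constant of the same kind. These methods use different regularizers, but their analyses all control the movement of the prototypes by Lipschitz estimates.

Vanishing errors are known for neighboring algorithms. A stationarity rate for a consensus penalty on low-rank adapters is given in \cite{lora} under full participation, with an additional term under uniform sampling. Linear convergence of model averaging for over-parameterized networks is studied in \cite{liu}. On the timing of participation, the experiments in \cite{xu} favor late rounds for model averaging, while those in \cite{kfl} favor early rounds for KFL. We know of no earlier result that gives exact convergence of class-mean aggregation with a fixed weight under general schedules, or that determines when it is unstable.

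We borrow several tools. These are the Polyak--{\L}ojasiewicz (PL) condition \cite{karimi} and its form for over-parameterized models \cite{plstar}, the analysis of biased gradients \cite{biased}, and the description of a local solver by its relative accuracy \cite{cocoa}. The study of stability under all update orders goes back to chaotic relaxation \cite{chazan}, and we count time in epochs as in asynchronous optimization \cite{mish}.

\subsection{Motivations and Contributions}
While a device is idle, the global knowledge moves away from its features. When it returns, it pulls the knowledge again, which disturbs the devices that are now idle. Bounding this movement by a constant produces an error floor. We bound it by the loss that the scheduled devices have left after training. This closes a feedback loop whose gain we can compute, with the following results.
\begin{itemize}
\item We give counterexamples to \cite[Theorem 1]{kfl} and prove a corrected bound under the PL condition (Theorem \ref{thm:worst}). It needs no bound on the loss gradients and allows learning rates at least $2\tau$ times larger, where $\tau$ is the number of local iterations. A lower bound shows that its floor is optimal within a factor of 16.
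\item Our main result (Theorem \ref{thm:main}) replaces this worst-case floor by the amount by which devices fail to fit the shared knowledge. For interpolating models it gives linear convergence of the last iterate to the optimal loss. We verify its hypothesis for smooth over-parameterized networks near a solution.
\item We find the exact stability threshold for balanced groups scheduled in arbitrary order (Theorem \ref{thm:exact}). We also show that label skew forces a logarithmic number of local iterations even for affine models (Theorem \ref{thm:skew}). The effect of non-IID data on convergence was left open in \cite{kfl}.
\item For quadratic models, we prove that a descending scheduled volume is stable for every $\tau$ (Theorem \ref{thm:descend}). This supports the scheduling pattern recommended in \cite{kfl}.
\end{itemize}

\subsection{Organization and Notations}
Section \ref{sec:model} describes KFL and the existing bound. Section \ref{sec:conv} contains the convergence analysis, and Section \ref{sec:sched} studies the threshold and its consequences for scheduling. Section \ref{sec:concl} concludes, and the proofs are in the Appendix. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and gradients are taken with respect to model parameters. Table \ref{tab:not} lists the recurring symbols.

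\begin{table}[ht]
\centering\footnotesize
\caption{Recurring Symbols}\label{tab:not}
\begin{tabular}{l|l|l|l}
\hline
$D_{k,c}$ & Class-$c$ samples at device $k$ & $S_t$ & Devices scheduled in round $t$\\
$\pi_k$ & Data share of device $k$ & $M_{c,t}$ & Scheduled volume of class $c$\\
$\Om_t$ & Global knowledge & $N_k$ & Participation count of device $k$\\
$\lambda$ & Knowledge weight & $\Lambda$ & Staleness ratio\\
$\Phi_k$ & Excess knowledge-aided loss & $q$ & Local contraction factor\\
\hline
\end{tabular}
\end{table}

\section{System Model and Learning Mechanism}\label{sec:model}
We use the model of \cite{kfl}, with one server, $K$ devices, and $C$ classes. Device $k$ holds a set $\mathcal D_{k,c}$ of $D_{k,c}$ samples of class $c$. Write $D_k=\sum_cD_{k,c}>0$, $D=\sum_kD_k$, and $\pi_k=D_k/D$.

\subsection{Knowledge-aided Loss Function}
The model $\w_k=(\bm u_k,\bm v_k)$ of device $k$ consists of a differentiable feature extractor $h_k(\bm x;\bm u_k)\in\mathbb R^p$ and a predictor with parameter $\bm v_k$. Its empirical loss $F_k$ is differentiable and has a finite infimum $F_k^*$. For $\W=(\w_1,\dots,\w_K)$, the global loss is $F(\W)=\sum_k\pi_kF_k(\w_k)$, with optimal value $F^*=\sum_k\pi_kF_k^*$.

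Given global knowledge $\Om=(\Om_1,\dots,\Om_C)$ and a weight $\lambda>0$, the knowledge loss and the excess knowledge-aided loss are
\begin{align}
L_k(\bm u;\Om)&=\frac1{2D_k}\sum_{c}\sum_{(\bm x,y)\in\mathcal D_{k,c}}\|h_k(\bm x;\bm u)-\Om_c\|^2,\\
\Phi_k(\w;\Om)&=F_k(\w)-F_k^*+\lambda L_k(\bm u;\Om)\ \ge 0.
\end{align}
The local knowledge $\Om_{k,c}(\w)$ is the mean of $h_k(\bm x;\bm u)$ over $\mathcal D_{k,c}$. Terms with $D_{k,c}=0$ are omitted throughout.

\subsection{Learning Mechanism}
Round $t\in\{0,\dots,T-1\}$ has three steps.
\begin{enumerate}
\item \textbf{Selection and broadcast}: The server chooses a set $S_t$ of devices and sends them $\Om_t$. Let $M_{c,t}=\sum_{k\in S_t}D_{k,c}$.
\item \textbf{Local training}: Each $k\in S_t$ starts from $\w_{k,t,0}=\w_{k,t}$, computes
\begin{equation}\label{eq:local}
\w_{k,t,l+1}=\w_{k,t,l}-\eta\nabla\Phi_k(\w_{k,t,l};\Om_t),\qquad l=0,\dots,\tau-1,
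\end{equation}
and sets $\w_{k,t+1}=\w_{k,t,\tau}$. Idle devices keep their models.
\item \textbf{Aggregation}: The server sets
\begin{equation}\label{eq:agg}
\Om_{c,t+1}=\frac1{M_{c,t}}\sum_{k\in S_t}D_{k,c}\,\Om_{k,c}(\w_{k,t+1}).
\end{equation}
If $M_{c,t}=0$, it keeps $\Om_{c,t+1}=\Om_{c,t}$.
\end{enumerate}
In \cite{kfl}, the two parts of the model have learning rates $\eta_u$ and $\eta_v$. The substitution $\bm v=\sqrt{\eta_v/\eta_u}\,\tilde{\bm v}$ turns that update into \eqref{eq:local} with $\eta=\eta_u$, and our constants refer to these coordinates. All our upper bounds are deterministic. They therefore cover schedules that depend on channels, energy queues, or past iterates.

\subsection{Problem Formulation}
Our aim is to bound $F(\W_T)-F^*$ in terms of the schedule. Theorem 1 of \cite{kfl} assumes smooth losses with bounded gradients, and extractors with bounded outputs and Jacobians. For learning rates of order $1/\tau$, it asserts that
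\begin{equation}\label{eq:old}
F(\W_T)-F^*\le A_3^T\big(F(\W_0)-F^*\big)+\frac{1-A_3^T}{1-A_3}(A_1+A_2)+A_2\,\Xi_T .
\end{equation}
Here $A_3$ depends on the smoothness constants and learning rates, and $A_1$ also depends on the gradient bounds. The constant $A_2$ is a multiple of $\lambda^2\vartheta^2\varsigma^2$, with $\vartheta$ and $\varsigma$ as in Assumption \ref{as:feat} below. The factor $\Xi_T$ collects the terms that involve the data volumes.

\begin{prop}\label{prop:false}
Inequality \eqref{eq:old} can fail under the hypotheses of \cite[Theorem 1]{kfl}. It fails for a non-convex loss under full participation, and for a convex quadratic loss under partial participation.
\end{prop}
\begin{proof}
The examples are in Appendix \ref{ap:false}.
\end{proof}

The two failures have separate causes. The proof in \cite{kfl} uses an upper bound on $\|\nabla F_k\|$ where a lower bound is needed, and it applies a descent estimate to idle devices. A valid bound thus needs a condition of PL type and must count the participations of each device.

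\section{Convergence Analysis}\label{sec:conv}
We first determine what can be proved with bounded features, as in \cite{kfl}. We then remove the error floor.

\subsection{Worst-case Bound with Bounded Features}
\begin{ass}\label{as:smooth}
For all $k,\w,\w'$, we have $F_k(\w')\le F_k(\w)+\langle\nabla F_k(\w),\w'-\w\rangle+\frac\beta2\|\w'-\w\|^2$.
\end{ass}
\begin{ass}\label{as:feat}
The extractors satisfy $\|\nabla h_k\|\le\vartheta$ and $\|h_k\|\le\varsigma$, and $\|\Om_{c,0}\|\le\varsigma$ for all $c$.
\end{ass}
\begin{ass}\label{as:pl}
There is $\mu\in(0,\beta]$ with $\|\nabla F_k(\w)\|^2\ge2\mu(F_k(\w)-F_k^*)$ for all $k,\w$.
\end{ass}
Assumption \ref{as:smooth} follows from \cite[Lemma 1]{kfl}, with $\beta=(1+\chi)\max\{L_u,L_v\eta_v/\eta_u\}$ in the notation used there. The learning rates of \cite{kfl} then satisfy $\eta\le1/(2\tau\beta)$. Assumption \ref{as:feat} is \cite[Assumption 3]{kfl} with a bounded initialization. Assumption \ref{as:pl} is the PL condition, which does not require convexity.

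Let $N_k$ be the number of rounds in which device $k$ is scheduled, and let $\delta_k=F_k(\w_{k,0})-F_k^*$.

\begin{thm}\label{thm:worst}
Let $\eta\le1/\beta$ and $\theta_k=(1-\eta\mu)^{\tau N_k}$. Under Assumptions \ref{as:smooth}--\ref{as:pl}, every schedule satisfies
\begin{equation}\label{eq:upper}
F(\W_T)-F^*\le\sum_k\pi_k\Big[\theta_k\delta_k+\frac{2\lambda^2\vartheta^2\varsigma^2}{\mu}(1-\theta_k)\Big].
\end{equation}
Conversely, fix positive constants in these assumptions, initial gaps $\delta_k$, and even sample counts $D_{k,c}$. Fix a schedule in which each $N_k$ is zero or at least $1/(\eta\beta\tau)$. Then some instance satisfying the assumptions has
\begin{equation}\label{eq:lower}
F(\W_T)-F^*\ge\sum_k\pi_k\Big[\theta_k^2\delta_k+\frac{\lambda^2\vartheta^2\varsigma^2}{8\mu}(1-\theta_k)\Big].
\end{equation}
\end{thm}
\begin{proof}
The proof is in Appendix \ref{ap:worst}. The upper bound uses the biased-gradient argument of \cite{biased}.
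\end{proof}

\begin{rem}
The terms $A_1$ and $\Xi_T$ of \eqref{eq:old} have no counterpart in \eqref{eq:upper}. For $\eta=1/\beta$, the lower bound applies to every schedule. Both bounds depend only on the counts $N_k$. Under Assumptions \ref{as:smooth}--\ref{as:pl} alone, no ordering of the rounds can remove the floor.
\end{rem}

\subsection{Linear Convergence without an Error Floor}
To go below \eqref{eq:lower}, we measure how well a device can fit its labels and the global knowledge at the same time. Assumptions \ref{as:smooth}--\ref{as:pl} are not imposed from now on.

\begin{ass}\label{as:fit}
There are $0<\tilde\mu\le\tilde\beta$ and $\varepsilon_k\ge0$ such that the following holds for all $t$, $k\in S_t$, and $l<\tau$. The gradient $\nabla\Phi_k(\cdot;\Om_t)$ is $\tilde\beta$-Lipschitz on the segment from $\w_{k,t,l}$ to $\w_{k,t,l+1}$, and
\begin{equation}\label{eq:plfit}
\|\nabla\Phi_k(\w_{k,t,l};\Om_t)\|^2\ge2\tilde\mu\big(\Phi_k(\w_{k,t,l};\Om_t)-\varepsilon_k\big).
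\end{equation}
\end{ass}
If $\Phi_k(\cdot;\Om_t)$ satisfies the usual PL condition, one may take $\varepsilon_k=\max_t\inf_{\w}\Phi_k(\w;\Om_t)$. The case $\varepsilon_k=0$ is the interpolation regime of \cite{plstar}.

Inequality \eqref{eq:plfit} also covers the previous setting. Assumption \ref{as:feat} gives $\|\nabla L_k\|\le2\vartheta\varsigma$ and $L_k\le2\varsigma^2$. Since $\|\nabla\Phi_k\|^2\ge\frac12\|\nabla F_k\|^2-\lambda^2\|\nabla L_k\|^2$, Assumption \ref{as:pl} then implies \eqref{eq:plfit} with $\tilde\mu=\mu/2$ and $\varepsilon_k=2\lambda\varsigma^2+4\lambda^2\vartheta^2\varsigma^2/\mu$. Smoothness of the knowledge loss is an additional requirement.

\begin{lem}\label{lem:local}
Let Assumption \ref{as:fit} hold and $0<\eta<2/\tilde\beta$. Define
\begin{equation}\label{eq:q}
q=\big(1-\eta\tilde\mu(2-\eta\tilde\beta)\big)^\tau\in[0,1).
\end{equation}
Then $\Phi_k(\w_{k,t+1};\Om_t)\le q\,\Phi_k(\w_{k,t};\Om_t)+(1-q)\varepsilon_k$ for every $k\in S_t$.
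\end{lem}

The next lemma describes aggregation. For $\bm Z=(\bm Z_1,\dots,\bm Z_C)$, define the seminorm $\|\bm Z\|_k$ by $\|\bm Z\|_k^2=\frac{\lambda}{2D}\sum_cD_{k,c}\|\bm Z_c\|^2$.

\begin{lem}\label{lem:agg}
For all $\w$, $\Om$, and $\Om'$,
\begin{align}
\sqrt{\pi_k\Phi_k(\w;\Om')}&\le\sqrt{\pi_k\Phi_k(\w;\Om)}+\|\Om'-\Om\|_k,\label{eq:tri}\\
\sum_{k\in S_t}\pi_k\Phi_k(\w_{k,t+1};\Om)&=\sum_{k\in S_t}\Big(\pi_k\Phi_k(\w_{k,t+1};\Om_{t+1})+\|\Om_{t+1}-\Om\|_k^2\Big).\label{eq:pyth}
\end{align}
\end{lem}
\begin{proof}
Both lemmas are proved in Appendix \ref{ap:lem}.
\end{proof}

Identity \eqref{eq:pyth} with $\Om=\Om_t$ shows that any movement of the knowledge lowers the loss of the scheduled devices. Inequality \eqref{eq:tri} limits the harm to the idle devices. We now define the quantity that compares the two effects.

For $k\notin S_t$, let $I_{k,t}$ be the length of the maximal run of consecutive rounds that contains $t$ and in which $k$ is idle. The \emph{staleness ratio} of the schedule is
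\begin{equation}\label{eq:Lambda}
\Lambda=\max_{(c,t):\,M_{c,t}>0}\ \frac{\sum_{k\notin S_t}I_{k,t}D_{k,c}}{\sum_{k\in S_t}D_{k,c}},
\end{equation}
with a supremum for infinite schedules. An \emph{epoch} is an interval of rounds in which every device is scheduled at least once. Epochs may have different lengths. Finally, let $\Phi^0=\sum_k\pi_k\Phi_k(\w_{k,0};\Om_0)$.

\begin{thm}[Main result]\label{thm:main}
Let Assumption \ref{as:fit} hold and $0<\eta<2/\tilde\beta$. Split the $T$ rounds into $E\ge1$ consecutive epochs, and let $j(t)\in\{1,\dots,E\}$ be the epoch of round $t$. If $g=q(1+\Lambda)<1$, then
\begin{equation}\label{eq:main}
F(\W_T)-F^*\le\frac{g^E\,\Phi^0}{1-g}+\frac{1-q}{1-g}\sum_{t=0}^{T-1}g^{E-j(t)}\sum_{k\in S_t}\pi_k\varepsilon_k .
\end{equation}
In particular, if all $\varepsilon_k=0$, the loss of the last iterate converges linearly in $E$ to $F^*$.
\end{thm}
\begin{proof}
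The proof is in Appendix \ref{ap:main}.
\end{proof}

\begin{rem}\label{rem:tau}
For $\eta=1/\tilde\beta$, the choice $\tau\ge(\tilde\beta/\tilde\mu)\ln(2+2\Lambda)$ gives $g\le1/2$. If each device is scheduled once per epoch, then
\[
F(\W_T)-F^*\le2^{1-E}\Phi^0+4\sum\nolimits_k\pi_k\varepsilon_k .
\]
Neither $\lambda$ nor $\eta$ has to shrink with the target accuracy, and the features need not be bounded.
\end{rem}

We next verify Assumption \ref{as:fit} with $\varepsilon_k=0$ for non-convex networks in which both parts are trained.

\begin{prop}\label{prop:net}
Let each device have a twice continuously differentiable extractor, a trainable linear predictor, and the squared loss with one-hot labels. Let all empirical and knowledge losses vanish at $(\W^\circ,\Om^\circ)$. At this point, suppose that for each device
\begin{enumerate}
\item the Jacobian of its stacked sample features with respect to $\bm u_k$ has full row rank, and
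\item the vectors $\Om_c^\circ$ of its classes are linearly independent.
\end{enumerate}
Then there are $0<\tilde\mu<\tilde\beta$ with the following property. Fix $\eta\le1/\tilde\beta$, $\tau$, and an infinite schedule with epochs of bounded length, such that $q(1+\Lambda)<1$. If $(\W_0,\Om_0)$ is close enough to $(\W^\circ,\Om^\circ)$, then Assumption \ref{as:fit} holds in all rounds with $\varepsilon_k=0$.
\end{prop}
\begin{proof}
The proof is in Appendix \ref{ap:net}.
\end{proof}

\section{Stability Threshold and Device Scheduling}\label{sec:sched}
Theorem \ref{thm:main} asks for more local work when less data is scheduled. In this section we show that this is necessary, and we give two ways to avoid it.

\subsection{The Exact Threshold for Balanced Groups}
Suppose that the devices form $n\ge2$ groups, each holding a fraction $1/n$ of every class, and that one group is scheduled per round. Round robin has $\Lambda=(n-1)^2$, so Theorem \ref{thm:main} applies when $q$ is below
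\begin{equation}
q_n^*=\frac1{1+(n-1)^2}.
\end{equation}
Other orders can have arbitrarily large $\Lambda$. Nevertheless, $q_n^*$ is the exact threshold over all orders.

\begin{thm}\label{thm:exact}
Consider $n$ balanced groups as above.
\begin{enumerate}
\item Let Assumption \ref{as:fit} hold with all $\varepsilon_k=0$, and let $0<\eta<2/\tilde\beta$. If $q\le q_n^*$, then every order consisting of $E$ epochs satisfies
\[
F(\W_T)-F^*\le n\,(q/q_n^*)^E\,\Phi^0 .
\]
\item For every $q\in(q_n^*,1)$ and $\tau\ge1$, there are an instance, a learning rate $\eta<1/\tilde\beta$, and a periodic order that schedules all groups, with the following properties. Assumption \ref{as:fit} holds with all $\varepsilon_k=0$, the factor \eqref{eq:q} equals $q$, and $F(\W_T)\to\infty$ exponentially.
\item If $1/(n-1)^2<q<1$, the order in part 2) can be taken to be round robin.
\end{enumerate}
\end{thm}
\begin{proof}
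The proof is in Appendix \ref{ap:exact}.
\end{proof}

\begin{rem}
For round robin, Theorem \ref{thm:main} gives convergence when $1/q>\Lambda+1$, and part 3) gives a divergent instance when $1/q<\Lambda$. With ten groups, for example, $q<1/82$ suffices and $q>1/81$ does not. The divergent instances have unbounded features, so they do not contradict Theorem \ref{thm:worst}.
\end{rem}

\subsection{The Effect of Label Skew}
The extractors in Theorem \ref{thm:exact} are nonlinear and are built to satisfy Assumption \ref{as:fit} along the iterates. With skewed labels, divergence already occurs for affine models that satisfy it at every parameter value.

\begin{thm}\label{thm:skew}
Let $R\ge2$ be an integer, $0<\tilde\mu<\tilde\beta$, and $\eta=1/\tilde\beta$. Two devices of equal size, with class proportions $R:1$ and $1:R$, are scheduled alternately, so that $\Lambda=R$. Suppose that
\begin{equation}\label{eq:skew}
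q=(1-\tilde\mu/\tilde\beta)^\tau>\frac{2\sqrt\Lambda}{1+\Lambda}.
\end{equation}
Then there is an instance with affine extractors and the squared loss for which $F(\W_T)\to\infty$ exponentially. In this instance, every $\Phi_k(\cdot;\Om_t)$ is a $\tilde\mu$-strongly convex and $\tilde\beta$-smooth quadratic with minimum zero.
\end{thm}
\begin{proof}
The proof is in Appendix \ref{ap:skew}.
\end{proof}

\begin{rem}
Let $\kappa=-1/\ln(1-\tilde\mu/\tilde\beta)$, which is within one of the condition number $\tilde\beta/\tilde\mu$. For $\eta=1/\tilde\beta$, Theorems \ref{thm:main} and \ref{thm:skew} show that
\[
\tau>\kappa\ln(1+\Lambda)\ \text{ is sufficient},\qquad
\tau\ge\kappa\ln\frac{1+\Lambda}{2\sqrt\Lambda}\ \text{ is necessary in the worst case}.
\]
The ratio of these two numbers tends to two as $\Lambda\to\infty$. In Theorem \ref{thm:skew}, half of all data is scheduled in every round, whatever the value of $R$. Hence the total scheduled volume does not determine stability.
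\end{rem}

\subsection{Stability with Few Local Iterations}
Energy-limited devices may be unable to afford a large $\tau$. One remedy is a moving average at the server, as used in \cite{fednh}. It costs no extra communication.

\begin{cor}\label{cor:damp}
Let $\widehat\Om_{t+1}$ be the output of the aggregation step. Suppose the server instead sets $\Om_{t+1}=(1-\gamma)\Om_t+\gamma\widehat\Om_{t+1}$ with $\gamma\in(0,1]$. Then Theorem \ref{thm:main} holds with $g=q(1+\gamma\sqrt\Lambda)^2$. In particular, for every $\tau\ge1$ it applies to all sufficiently small $\gamma$.
\end{cor}
\begin{proof}
The proof is at the end of Appendix \ref{ap:main}.
\end{proof}

The second remedy changes only the schedule. It requires one common knowledge vector that all devices can fit, and it does not use Assumption \ref{as:fit}.

\begin{thm}\label{thm:descend}
Let the extractors be affine in $\bm u_k$ and the losses $F_k$ be convex quadratics, with $\eta\|\nabla^2\Phi_k\|\le1$. Suppose that $\Phi_k(\w_k^\circ;\Om^\circ)=0$ for some $(\W^\circ,\Om^\circ)$ and all $k$. For a schedule with all $M_{c,t}>0$, define
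\[
\Gamma_t=\prod_{s=1}^{t}\max\Big\{1,\max_c\frac{M_{c,s}}{M_{c,s-1}}\Big\}.
\]
Then, for every $\tau\ge1$, the unmodified algorithm satisfies
\begin{equation}\label{eq:descend}
\sum_{t=0}^{T-1}\sum_{k\in S_t}\pi_k\big(F_k(\w_{k,t+1})-F_k^*\big)
\le\Gamma_{T-1}\Big(\sum_k\frac{\pi_k\|\w_{k,0}-\w_k^\circ\|^2}{2\eta\tau}+\sum_{k\in S_0}\|\Om_0-\Om^\circ\|_k^2\Big).
\end{equation}
\end{thm}
\begin{proof}
The proof is in Appendix \ref{ap:descend}. It treats $\tau$ steps on a quadratic as one step, a reduction also used in \cite{lev}, and telescopes as in online gradient descent \cite{zink}.
\end{proof}

\begin{rem}
If the scheduled volume of each class never increases, then $\Gamma_{T-1}=1$. The series in \eqref{eq:descend} then converges, so $F(\W_T)\to F^*$ whenever every device is scheduled infinitely often. The factor $\Gamma_{T-1}$ cannot be dropped. In the instance of Theorem \ref{thm:skew} it equals $R^{T-1}$, and for $q$ close to one the loss can grow faster than $(R/4)^T$.
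\end{rem}

\section{Conclusion}\label{sec:concl}
We have corrected the convergence bound of KFL and determined its worst-case floor up to a constant. For interpolating non-convex models the floor disappears, and KFL converges linearly once $q(1+\Lambda)<1$. The corresponding threshold is exact for balanced groups in arbitrary order, and a logarithmic number of local iterations is needed even for affine models. The analysis concerns full-batch gradients, as does that of \cite{kfl}. For an individual general schedule our condition is only sufficient, and Proposition \ref{prop:net} is local. The exact threshold of a given schedule, and an extension of Theorem \ref{thm:descend} beyond quadratic models, remain open.

\appendix
\subsection{Proof of Proposition \ref{prop:false}}\label{ap:false}
Take two devices of equal size with $h_k\equiv0$, and let $F_k$ depend only on a scalar $v$. In the notation of \cite{kfl}, choose $\tau=1$, $L_u=L_v=G_2=1$, $\chi=G_1=\vartheta=\varsigma=0$, and $\eta_u=\eta_v=1/8$. These learning rates are admissible there. The constants become $A_2=0$, $A_1=2\eta_v^3=1/256$, and
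\[
A_3=1+4\eta_u^2+2\eta_v^2-\eta_u-\eta_v=27/32 .
\]
The right side of \eqref{eq:old} therefore tends to $1/40$.

For $F_k=1+\cos v$ and $v_0=0$, the models never move, and the gap equals $2$ under full participation. For $F_k=v^2/2$ and $v_0=1$, the gradients at all iterates are bounded by one. If the second device is never scheduled, the gap is at least $1/4$.

\subsection{Proof of Theorem \ref{thm:worst}}\label{ap:worst}
\emph{Upper bound.} Averaging preserves $\|\Om_{c,t}\|\le\varsigma$. Hence $\bm b=\lambda\nabla L_k$ satisfies $\|\bm b\|\le2\lambda\vartheta\varsigma$. For one local step $\w\to\w'$, Assumption \ref{as:smooth} and $\eta\beta\le1$ give
\[
F_k(\w')-F_k(\w)\le-\eta\langle\nabla F_k,\nabla F_k+\bm b\rangle+\frac\eta2\|\nabla F_k+\bm b\|^2=-\frac\eta2\|\nabla F_k\|^2+\frac\eta2\|\bm b\|^2 .
\]
By Assumption \ref{as:pl},
\[
F_k(\w')-F_k^*\le(1-\eta\mu)(F_k(\w)-F_k^*)+2\eta\lambda^2\vartheta^2\varsigma^2 .
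\]
Device $k$ takes exactly $\tau N_k$ steps. Iterating and summing over $k$ proves \eqref{eq:upper}.

\emph{Lower bound.} Fix $k$ and let $m=\tau N_k$. Put $a=\max\{\mu,1/(\eta m)\}$ if $m\ge1$, and $a=\mu$ otherwise. Then $\mu\le a\le\beta$. Put $b=0.8\lambda\vartheta\varsigma$ and $u_l=\frac ba(1-(1-\eta a)^l)$.

Choose a smooth function $\xi:\mathbb R\to(0,0.8\vartheta\varsigma]$ that equals $0.8\vartheta\varsigma$ at the finitely many points $u_0,\dots,u_m$ and has integral at most $0.18\varsigma^2$. Define
\[
\phi(u)=\Big(\varsigma^2-2\int_{-\infty}^u\xi\Big)^{1/2}.
\]
Then $\phi$ is strictly decreasing, $0.8\varsigma\le\phi\le\varsigma$, and $|\phi'|=\xi/\phi\le\vartheta$. In each class, give half of the samples the scalar feature $\phi(u)$ and the other half $-\phi(u)$. Let $F_k(u,v)=\frac a2u^2+\frac\mu2v^2$. This is a function of the feature and of $v$, because $\phi$ is positive and injective. Assumptions \ref{as:smooth}--\ref{as:pl} hold.

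Start from $\Om_0=0$, $u=0$, and $v=\sqrt{2\delta_k/\mu}$. All local knowledge is zero, so $\Om_t=0$ and $L_k'(u)=-\xi(u)$. By induction, the successive values of $u$ are $u_0,\dots,u_m$. The $v$-part of the final loss is $\theta_k^2\delta_k$. For $m\ge1$ we have $\eta am\ge1$, so
\[
\frac a2u_m^2\ge\frac{b^2}{2a}(1-e^{-1})^2\ge\frac{\lambda^2\vartheta^2\varsigma^2}{8\mu}\min\{1,\eta\mu m\}\ge\frac{\lambda^2\vartheta^2\varsigma^2}{8\mu}(1-\theta_k).
\]
For $m=0$ both ends vanish. Summing over $k$ proves \eqref{eq:lower}.

\subsection{Proof of Lemmas \ref{lem:local} and \ref{lem:agg}}\label{ap:lem}
By smoothness on the segment, one local step lowers $\Phi_k(\cdot;\Om_t)$ by at least $\eta(1-\eta\tilde\beta/2)\|\nabla\Phi_k\|^2$. With \eqref{eq:plfit}, this gives
\[
\Phi_k(\w_{k,t,l+1};\Om_t)-\varepsilon_k\le\big(1-\eta\tilde\mu(2-\eta\tilde\beta)\big)\big(\Phi_k(\w_{k,t,l};\Om_t)-\varepsilon_k\big).
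\]
The factor is nonnegative, since $\eta\tilde\mu(2-\eta\tilde\beta)\le\tilde\mu/\tilde\beta\le1$. Iterating $\tau$ times proves Lemma \ref{lem:local}.

Expanding the knowledge loss around the local class means gives
\begin{equation}\label{eq:split}
\pi_k\Phi_k(\w;\Om)=\sigma_k(\w)^2+\frac\lambda{2D}\sum_cD_{k,c}\|\Om_{k,c}(\w)-\Om_c\|^2 .
\end{equation}
Here $\sigma_k(\w)^2\ge0$ collects the excess empirical loss and the within-class variances, and it does not depend on $\Om$. The triangle inequality gives \eqref{eq:tri}. For \eqref{eq:pyth}, sum \eqref{eq:split} over $S_t$ and expand around $\Om_{t+1}$. The cross terms vanish, because $\sum_{k\in S_t}D_{k,c}(\Om_{k,c}(\w_{k,t+1})-\Om_{c,t+1})=0$ by \eqref{eq:agg}.

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:damp}}\label{ap:main}
Write $e_{k,t}=\sqrt{\pi_k\Phi_k(\w_{k,t};\Om_t)}$ and $\De_t=\Om_{t+1}-\Om_t$. The losses of the scheduled devices before and after training are
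\[
X_t=\sum_{k\in S_t}e_{k,t}^2,\qquad Y_t=\sum_{k\in S_t}\pi_k\Phi_k(\w_{k,t+1};\Om_t).
\]
Let $\epsilon_t=(1-q)\sum_{k\in S_t}\pi_k\varepsilon_k$ and $\bar Y_t=qX_t+\epsilon_t$. Lemmas \ref{lem:local} and \ref{lem:agg} give
\begin{align}
\sum_{k\in S_t}\big(e_{k,t+1}^2+\|\De_t\|_k^2\big)&=Y_t\le\bar Y_t,\label{eq:active}\\
e_{k,t+1}&\le e_{k,t}+\|\De_t\|_k\qquad(k\notin S_t).\label{eq:idle}
\end{align}

\emph{Step 1: Distributing the loss of a round among the devices.} Define $z_{k,-1}=e_{k,0}^2$ and, for $s\ge0$,
\[
z_{k,s}=\begin{cases}e_{k,s+1}^2,&k\in S_s,\\ I_{k,s}\|\De_s\|_k^2/\Lambda,&k\notin S_s.\end{cases}
\]
If $\Lambda=0$, the numerator in the second case vanishes, and we set $z_{k,s}=0$. Since $\De_{c,s}=0$ whenever $M_{c,s}=0$, applying \eqref{eq:Lambda} class by class gives
\begin{equation}\label{eq:compare}
\sum_{k\notin S_s}I_{k,s}\|\De_s\|_k^2\le\Lambda\sum_{k\in S_s}\|\De_s\|_k^2 .
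\end{equation}
Together with \eqref{eq:active}, this yields
\begin{equation}\label{eq:budget}
\sum_kz_{k,-1}\le\Phi^0,\qquad\sum_kz_{k,s}\le\bar Y_s\quad(s\ge0).
\end{equation}

\emph{Step 2: The loss of a returning device.} Let $k\in S_t$, and let $t'$ be its previous scheduled round, with $t'=-1$ if there is none. The $I=t-t'-1$ rounds in between form a maximal idle run. By \eqref{eq:idle},
\[
e_{k,t}\le\sqrt{z_{k,t'}}+\sum_{t'<s<t}\sqrt{\Lambda/I}\,\sqrt{z_{k,s}} .
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:return}
e_{k,t}^2\le(1+\Lambda)\sum_{s=t'}^{t-1}z_{k,s}.
\end{equation}

\emph{Step 3: Summing over epochs.} Multiply \eqref{eq:return} by $q\,g^{E-j(t)}$ and sum over $t$ and $k\in S_t$. Each $z_{k,s}$ appears at most once, namely for the first round $t>s$ that schedules $k$. With $j(-1)=0$, this round satisfies $j(t)\le\min\{j(s)+1,E\}$. Since $g<1$, the coefficient of $z_{k,s}$ is at most $g^{E-j(s)}$ if $j(s)<E$, and at most $g$ if $j(s)=E$. By \eqref{eq:budget},
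\[
\sum_{t=0}^{T-1}g^{E-j(t)}(\bar Y_t-\epsilon_t)\le g^E\Phi^0+\sum_{s\ge0:\,j(s)<E}g^{E-j(s)}\bar Y_s+g\sum_{s:\,j(s)=E}\bar Y_s .
\]
The terms $\bar Y_s$ of the first $E-1$ epochs cancel, which leaves
\begin{equation}\label{eq:last}
(1-g)\sum_{t:\,j(t)=E}\bar Y_t\le g^E\Phi^0+\sum_{t=0}^{T-1}g^{E-j(t)}\epsilon_t .
\end{equation}
The final model of each device is produced in some round of epoch $E$, and $F_k-F_k^*\le\Phi_k$. Hence $F(\W_T)-F^*\le\sum_{j(t)=E}Y_t$, and \eqref{eq:main} follows.

For later use, note that the derivation of \eqref{eq:last} involves $z_{k,s}$ only for $s\le T-2$. It therefore needs Assumption \ref{as:fit} only in rounds $0,\dots,T-2$. It also remains valid if the last epoch is incomplete.

\emph{Damped aggregation.} Now let $\De_s=\widehat\Om_{s+1}-\Om_s$, so that the knowledge moves by $\gamma\De_s$. Put $\zeta=\gamma\sqrt\Lambda$. Identity \eqref{eq:pyth} holds with $\widehat\Om_{s+1}$ as the center. Applying it with $\Om=\Om_s$ and with $\Om=\Om_{s+1}$ gives
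\[
\sum_{k\in S_s}\|\De_s\|_k^2\le Y_s,\qquad\sum_{k\in S_s}e_{k,s+1}^2\le Y_s .
\]
For idle devices, redefine $z_{k,s}=I_{k,s}\gamma^2\|\De_s\|_k^2/\zeta$, or zero if $\zeta=0$. By \eqref{eq:compare}, $\sum_kz_{k,s}\le(1+\zeta)Y_s$. Step 2 gives \eqref{eq:return} with factor $1+\zeta$. After all $z_{k,s}$ are divided by $1+\zeta$, \eqref{eq:budget} holds, and \eqref{eq:return} holds with factor $(1+\zeta)^2$. Step 3 then proves the corollary.

\subsection{Proof of Proposition \ref{prop:net}}\label{ap:net}
\emph{The inequalities near the solution.} We work in a small closed ball $\mathcal B$ around $(\W^\circ,\Om^\circ)$ on which both rank conditions hold. Implied constants are uniform on $\mathcal B$.

Fix a device with predictor matrix $\bm V$. Its sample $i$ has class $c_i$, feature $\bm z_i$, and label $\bm y_{c_i}$. Put $\bm r_i=\bm V\bm z_i-\bm y_{c_i}$ and $\bm d_i=\bm z_i-\Om_{c_i}$. Since $F_k^*=0$,
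\[
\Phi_k=\frac1{2D_k}\sum_i\big(\|\bm r_i\|^2+\lambda\|\bm d_i\|^2\big).
\]
By condition 1), there is a direction $\dot{\bm u}$ of norm $O(\sqrt{\Phi_k})$ along which every $\bm z_i$ has derivative $\bm d_i$. By condition 2), there is a matrix $\bm B$ with $\bm B\Om_c=\bm V\Om_c-\bm y_c$ for all classes of the device. The right side equals $\bm r_i-\bm V\bm d_i$ for any sample $i$ of class $c$, so the minimum-norm choice has $\|\bm B\|=O(\sqrt{\Phi_k})$. Shrink $\mathcal B$ so that $\|\bm B\|\le\sqrt\lambda$.

Along $(\dot{\bm u},\bm B)$, the derivative of $\bm r_i$ is $\bm V\bm d_i+\bm B\bm z_i=\bm r_i+\bm B\bm d_i$. Therefore
\[
\langle\nabla\Phi_k,(\dot{\bm u},\bm B)\rangle=2\Phi_k+\frac1{D_k}\sum_i\langle\bm r_i,\bm B\bm d_i\rangle\ge\Phi_k .
\]
The direction has norm $O(\sqrt{\Phi_k})$, so $\|\nabla\Phi_k\|^2\ge2\tilde\mu\Phi_k$ on $\mathcal B$ for some $\tilde\mu>0$ and all $k$. By compactness, the Hessians are bounded on $\mathcal B$ by some $\tilde\beta>\tilde\mu$. Also $\|\nabla\Phi_k\|=O(\sqrt{\Phi_k})$, because $\Phi_k$ is a sum of squares of smooth functions.

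\emph{The iterates stay in $\mathcal B$.} Suppose that all iterates up to the start of round $t$ lie in $\mathcal B$. Applying \eqref{eq:last} to rounds $0,\dots,t$ gives
\[
X_t\le\frac{g^{j(t)}\Phi^0}{q(1-g)},
\]
where $q>0$ because $\tilde\mu<\tilde\beta$. Local steps inside $\mathcal B$ do not increase $\Phi_k$. Hence each local step of round $t$, up to and including a first step that leaves $\mathcal B$, has length $O(\sqrt{X_t})$. If no local step leaves $\mathcal B$, the knowledge moves by $O(\sqrt{X_t})$ because of \eqref{eq:active}.

The epochs have bounded length, so the total path length up to a first exit is $O(\sum_t\sqrt{X_t})=O(\sqrt{\Phi^0})$. This tends to zero as $(\W_0,\Om_0)\to(\W^\circ,\Om^\circ)$. Thus no exit occurs from a sufficiently close starting point.

\subsection{Proof of Theorem \ref{thm:exact}}\label{ap:exact}
\emph{Part 1).} Let $g=q/q_n^*\le1$. Let $a_{i,t}^2$ be the sum of $e_{k,t}^2$ over group $i$. Let $b_t^2$ be the sum of $\|\De_t\|_k^2$ over one group, which is the same for all groups because they are balanced. Suppose that group $i$ is scheduled in round $t$. Then \eqref{eq:active}, \eqref{eq:idle}, and Minkowski's inequality give
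\[
a_{i,t+1}^2+b_t^2\le q\,a_{i,t}^2,\qquad a_{m,t+1}\le a_{m,t}+b_t\quad(m\ne i).
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:group}
a_{i,t+1}+(n-1)b_t\le\sqrt g\,a_{i,t}.
\end{equation}
Consider an epoch that starts in round $t_0$. If group $m$ has been scheduled in one of the rounds $t_0,\dots,t-1$, set $\hat a_{m,t}=a_{m,t}$. Otherwise set
\[
\hat a_{m,t}=\sqrt g\,a_{m,t_0}+\sum\nolimits_{s=t_0}^{t-1}b_s .
\]
In both cases $\sqrt g\,a_{m,t}\le\hat a_{m,t}$. In round $t$, each idle group increases its $\hat a$ by at most $b_t$. By \eqref{eq:group}, the scheduled group lowers its $\hat a$ by at least $(n-1)b_t$. So $\sum_m\hat a_{m,t}$ does not increase.

This sum equals $\sqrt g\sum_ma_{m,t_0}$ at the start of the epoch and $\sum_ma_{m,t}$ at its end. Consequently,
\[
F(\W_T)-F^*\le\Big(\sum_ma_{m,T}\Big)^2\le g^E\Big(\sum_ma_{m,0}\Big)^2\le n\,g^E\Phi^0 .
\]

\emph{Parts 2) and 3): The instance.} Take one class and $n$ devices with two samples each. Device $k$ has a scalar parameter $u$ and a $C^1$ plane curve $\bm\phi_k=(\phi_{k,1},\phi_{k,2})$, constructed below. Its two features are
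\[
\Big(\phi_{k,1}(u),\ \pm\sqrt{\lambda/(1+\lambda)}\,\phi_{k,2}(u)\Big).
\]
The predictor outputs the second coordinate, and the loss is half its square. Each curve will meet the horizontal axis, so $F_k^*=0$. With $\Om_0=0$, the knowledge always has the form $\Om_t=(\omega_t,0)$, and
\[
F_k=\frac{\lambda\,\phi_{k,2}^2}{2(1+\lambda)},\qquad\Phi_k(u;\Om_t)=\frac\lambda2\|\bm\phi_k(u)-\Om_t\|^2 .
\]
Choose $\eta<1/\lambda$ with $(1-\eta\lambda)^{2\tau}=q$. This agrees with \eqref{eq:q} for $\tilde\mu=\tilde\beta=\lambda$.

\emph{The intended trajectory.} Call $\bm\phi_k(u)$ the position of device $k$. Fix $\psi\in(0,\pi/2)$, and start all devices at $(0,1)$. A device scheduled in round $t$ at distance $d$ from $\Om_t$ is to move to
\[
\Om_t+\sqrt q\,d\,(\cos\psi,\sin\psi).
\]
Then $\omega_{t+1}=\omega_t+\sqrt q\,d\cos\psi$, and the device lies directly above $\Om_{t+1}$ at height $\sqrt q\,d\sin\psi$. By induction, at the start of round $t$ every position has positive height and first coordinate at most $\omega_t$.

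Schedule the devices cyclically, each for a block of $J$ consecutive rounds. A block that starts at distance $d$ advances $\omega$ by $yd$, where
\[
y=\sqrt q\cos\psi\sum\nolimits_{l=0}^{J-1}(\sqrt q\sin\psi)^l .
\]
Let $B_i>0$ be the advance in block $i$. From the $n$-th block on, the returning device lags horizontally by the total advance of the previous $n-1$ blocks. Thus
\[
B_i\ge y\,(B_{i-1}+\dots+B_{i-n+1}).
\]
If $(n-1)y>1$, then $B_i$ grows exponentially. After each round of block $i$, the scheduled device has height at least $(\sqrt q\sin\psi)^JB_i/y$. Hence $F(\W_T)$ grows exponentially as well.

For part 2), take $\sin\psi=\sqrt q$, which gives $y=\sqrt{q/(1-q)}\,(1-q^J)$. The condition $q>q_n^*$ means $(n-1)^2q>1-q$, so $(n-1)y>1$ for large $J$. For part 3), take $J=1$ and $\psi$ small, so that $y$ is close to $\sqrt q$.

\emph{Realization by gradient descent.} Start each device at $u=0$, and assign consecutive parameter intervals to its successive participations. A participation in round $t$ at distance $d$ receives an interval $[a,a+(1-\sqrt q)d]$. Since the distances diverge, these intervals cover $[0,\infty)$. On such an interval, define
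\[
\bm\phi_k(u)=\Om_t+(a+d-u)\big(\cos\alpha(u),\sin\alpha(u)\big).
\]
Here $\alpha$ is a cubic polynomial that starts at the polar angle of the current position about $\Om_t$ and ends at $\psi$. At each endpoint the velocity has radial component $-1$, and its tangential component can be chosen freely through $\alpha'$.

Where two intervals meet, the two radial directions have angles $\psi$ and $\psi'\in[\pi/2,\pi)$. They are linearly independent, so some velocity has component $-1$ along both. Choosing this velocity on both sides makes $\bm\phi_k$ a $C^1$ curve. Extend it to $u<0$ as any $C^1$ curve that meets the horizontal axis.

On the interval, $\Phi_k(u;\Om_t)=\frac\lambda2(a+d-u)^2$. The local iterates therefore satisfy $a+d-u_l=(1-\eta\lambda)^ld$, and they reach the right endpoint at $l=\tau$. So KFL follows the intended trajectory, and Assumption \ref{as:fit} holds with $\tilde\mu=\tilde\beta=\lambda$ and $\varepsilon_k=0$.

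\subsection{Proof of Theorem \ref{thm:skew}}\label{ap:skew}
Device $k\in\{1,2\}$ holds $2R$ samples of class $k$ and two samples of class $3-k$. Its class-$c$ features are $(x_{k,c},\,c\pm s_k)$, with each sign used for half of the samples. The triple $(x_{k,k},x_{k,3-k},s_k)$ is a linear function of $\bm u_k\in\mathbb R^3$. The predictor outputs the second coordinate $\hat y$, and the loss is $\frac12(\hat y-c)^2$. Hence $F_k=s_k^2/2$.

Aggregation preserves the form $\Om_c=(\omega_c,c)$. For such knowledge, $\Phi_k=\frac12\|\bm r_k\|^2$ with
\[
\bm r_k=\Big(\sqrt{\tfrac{\lambda R}{R+1}}\,(x_{k,k}-\omega_k),\ \sqrt{\tfrac{\lambda}{R+1}}\,(x_{k,3-k}-\omega_{3-k}),\ \sqrt{1+\lambda}\,s_k\Big).
\]
Fix $\psi\in(0,\pi/2)$ and the unit vector $\bm\nu=(\cos\psi/\sqrt2,\cos\psi/\sqrt2,\sin\psi)$. Choose the linear function so that the Jacobian of $\bm r_k$ is
\[
\sqrt{\tilde\mu}\,\bm\nu\bm\nu^\top+\sqrt{\tilde\beta}\,(\bm I-\bm\nu\bm\nu^\top).
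\]
Then $\Phi_k$ has Hessian eigenvalues $\tilde\mu$ and $\tilde\beta$, and its minimum is zero. One step with $\eta=1/\tilde\beta$ maps $\bm r_k$ to $(1-\tilde\mu/\tilde\beta)\bm\nu\bm\nu^\top\bm r_k$. One round of training therefore maps it to $q\,\bm\nu\bm\nu^\top\bm r_k$.

Start with $\omega_1=\omega_2=0$, $\bm r_1=\bm\nu$, and $\bm r_2=0$, and schedule device 1 first. Let $y_t\bm\nu$ be the residual of the scheduled device after training in round $t$. Then $y_0=q$, and we put $y_{-1}=0$.

The device scheduled in round $t+1$ has local knowledge $\Om_t$, and its majority class is the minority class of the other device. Its residual with respect to $\Om_{t+1}$ is thus
\[
\Big(-\sqrt{R/2}\;y_t\cos\psi,\ -\frac{y_t\cos\psi}{\sqrt{2R}},\ y_{t-1}\sin\psi\Big).
\]
It follows that
\[
y_{t+1}=-q\,\frac{R+1}{2\sqrt R}\cos^2\!\psi\;y_t+q\sin^2\!\psi\;y_{t-1}.
\]
The signs of $y_t$ alternate, so $|y_{t+1}|\ge q\frac{R+1}{2\sqrt R}\cos^2\!\psi\,|y_t|$. By \eqref{eq:skew}, this factor exceeds one for small $\psi$. The claim follows from $F(\W_{t+1})\ge y_t^2\sin^2\!\psi/(4(1+\lambda))$.

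\subsection{Proof of Theorem \ref{thm:descend}}\label{ap:descend}
The Hessian $\bm A_k$ of $\Phi_k(\cdot;\Om)$ depends on neither $\w$ nor $\Om$. Define
\[
\bm G_k=(\bm I-\eta\bm A_k)^\tau\Big(\eta\sum\nolimits_{l=0}^{\tau-1}(\bm I-\eta\bm A_k)^l\Big)^{-1},
\]
and write $\|\bm x\|_{\bm G}^2=\bm x^\top\bm G\bm x$. Since $0\preceq\eta\bm A_k\preceq\bm I$, we have $0\preceq\bm G_k\preceq\bm I/(\eta\tau)$.

Fix $k\in S_t$, and let $\w=\w_{k,t}$ and $\w'=\w_{k,t+1}$. Each local step multiplies the gradient by $\bm I-\eta\bm A_k$, so $\nabla\Phi_k(\w';\Om_t)=\bm G_k(\w-\w')$. Therefore
\begin{align*}
\tfrac12\|\w-\w_k^\circ\|_{\bm G_k}^2-\tfrac12\|\w'-\w_k^\circ\|_{\bm G_k}^2
&\ge\langle\nabla\Phi_k(\w';\Om_t),\w'-\w_k^\circ\rangle\\
&=\Phi_k(\w';\Om_t)-\Phi_k(\w_k^\circ;\Om_t)+\tfrac12\|\w'-\w_k^\circ\|_{\bm A_k}^2 .
\end{align*}
The last term equals $\Phi_k(\w';\Om^\circ)$, because $\w_k^\circ$ minimizes this quadratic with value zero. By \eqref{eq:split} and \eqref{eq:pyth}, respectively,
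\[
\pi_k\Phi_k(\w_k^\circ;\Om_t)=\|\Om_t-\Om^\circ\|_k^2,\qquad
\sum_{k\in S_t}\pi_k\Phi_k(\w_{k,t+1};\Om^\circ)\ge\sum_{k\in S_t}\|\Om_{t+1}-\Om^\circ\|_k^2 .
\]
Let $U_t=\frac12\sum_k\pi_k\|\w_{k,t}-\w_k^\circ\|_{\bm G_k}^2$ and $V_t=U_t+\sum_{k\in S_t}\|\Om_t-\Om^\circ\|_k^2$. Summing over $k\in S_t$ with weights $\pi_k$, and using $Y_t$ from Appendix \ref{ap:main}, we obtain
\[
V_t-Y_t\ge U_{t+1}+\frac\lambda{2D}\sum_cM_{c,t}\|\Om_{c,t+1}-\Om_c^\circ\|^2 .
\]
The right side is nonnegative. For $t\le T-2$ it is at least $V_{t+1}\Gamma_t/\Gamma_{t+1}$. Dividing by $\Gamma_t$ and telescoping gives $\sum_{t<T}Y_t/\Gamma_t\le V_0$. Inequality \eqref{eq:descend} now follows from $\Gamma_t\le\Gamma_{T-1}$, $F_k-F_k^*\le\Phi_k$, and $\bm G_k\preceq\bm I/(\eta\tau)$.

\end{document}
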